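# Small Monotone Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Potharst, Bioch and Petter proved that every monotone dataset is classified correctly by some monotone decision tree. We study how large this tree has to be. For $m$ examples and $n$ linearly ordered attributes we construct a monotone binary tree of depth $O(\sqrt n\log m+n\log^2(2n))$, whatever the number of classes. For large datasets the tree has $m^{O(\sqrt n)}$ leaves, and we prove that this exponent is optimal up to a constant factor. For two classes the optimal exponent lies between $\lfloor\sqrt{n/2}\rfloor$ and $3\sqrt n$.

## 1 Introduction

A classifier for ordered attributes and ordered classes is monotone if raising an attribute never lowers the class. Ben-David [1] adapted tree induction so as to favour this property, and Makino *et al.* [6] guaranteed it for two classes. The main theorem of Potharst, Bioch and Petter [12, Theorem 5] guarantees it for any number of classes; see [10, 13] for later work. Their algorithm is shown to terminate because the input space is finite. For $m$ examples and $n$ attributes, this argument gives a bound of $m^n$ leaves. For fixed $n$ and a fixed number of classes, the space partition of Overmars and Yap [8] can be used to represent the minimal monotone extension with $O(m^{n/2})$ leaves. We know of no earlier bound for monotone trees whose exponent is sublinear in $n$.

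To see that monotonicity can be expensive, suppose that $r$ referees mark a proposal pass or fail on $r$ criteria. The records contain $r$ accepted proposals, one for each referee, passed on everything by that referee and on nothing by the others. They also contain $r$ rejected proposals, one for each criterion, failed by everyone on that criterion and passed otherwise. An ordinary tree fits these records with at most $2r$ leaves. A monotone tree needs $\binom{2r}{r}$, as we will see.

In this paper we reduce the exponent to $O(\sqrt n)$ and show that this is the right order. The result holds for discrete and continuous attributes, and the constant does not depend on the number of classes.

Two natural approaches do not give this result. The minimal and maximal extensions of [12] may need $\Omega(m^{\lfloor n/2\rfloor})$ leaves. And a quasi-monotone tree [6, 11], which is only required to stay between these two extensions, may be exponentially shallower than every monotone tree. We therefore define a new extension, by means of a game between the higher and the lower examples. It is monotone by construction, and the work lies in showing that a shallow tree computes it exactly.

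Some ingredients are borrowed. The dyadic cuts of Section 2.2 are the standard two-hop spanner of a line (see [2]). Games with entropy terms are those underlying quantal response equilibria [7]. Branching on a test shared by many examples is in the spirit of Fredman and Khachiyan [3].

The paper is organized as follows. Section 2 defines the extension. Section 3 gives the induction algorithm and proves the main theorem. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Monotone Classification

### 2.1 Datasets and Trees

The input space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is a product of linearly ordered sets, ordered coordinatewise. A *monotone dataset* $\mathcal D=(D,\lambda)$ is a set $D\subset\mathcal X$ of $m$ examples with a labeling $\lambda:D\to\{1,\dots,k\}$ such that $x\le x'$ implies $\lambda(x)\le\lambda(x')$. We discard unused classes and assume $2\le k\le m$.

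Trees are binary and use tests $X_i\le c$. A *monotone tree for* $\mathcal D$ is a tree whose classification rule is monotone on all of $\mathcal X$ and agrees with $\lambda$ on $D$. We write $\log$ for the logarithm to base 2.

Let $z_1<\dots<z_{m_i}$ be the values of attribute $i$ in $D$. Replace $x_i$ by the least $j$ with $x_i\le z_j$, or by $m_i$ if there is none. This map is monotone, and for $j<m_i$ the test $X_i\le j$ corresponds to the original test $X_i\le z_j$. For the upper bounds we may therefore assume that
$$\mathcal X_i=\{1,\dots,m_i\},\qquad m_i\le m .$$

Each node of a tree is then a box $T=[a,b]=\{x:a\le x\le b\}$. A *cut* is a pair $(i,c)$ with $1\le c<m_i$. A point $x$ is *below* this cut if $x_i\le c$, and *above* it otherwise. The cut *crosses* $T$ if $a_i\le c<b_i$. In that case it splits $T$ into a part $T_L$ below it and a part $T_R$ above it.

### 2.2 Separating Cuts

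Let $p,q\in D$ with $\lambda(p)>\lambda(q)$. Since $p\not\le q$, we can fix an attribute $i$ with $q_i<p_i$. Among the integers $c$ with $q_i\le c<p_i$, take one divisible by the largest power of two, and put $e(p,q)=(i,c)$. Then $q$ is below $e(p,q)$ and $p$ is above it. We say that this cut *belongs to* both $p$ and $q$. Put
$$d=2\lceil\log m\rceil .$$

**Lemma 1** *In each attribute, at most $d$ cuts belong to a given example.*

**Proof:** Let $2^j$ be the largest power of two dividing the chosen $c$. Of two consecutive multiples of $2^j$, one is divisible by $2^{j+1}$. So $c$ is the only multiple of $2^j$ with $q_i\le c<p_i$. Hence $c$ is determined by $j$ and $p_i$, and also by $j$ and $q_i$. Since $2^j<m$, there are at most $\lceil\log m\rceil$ values of $j$ for each of the two roles of an example. □

### 2.3 A Monotone Extension

For $1\le t<k$ let
$$P_t=\{p\in D:\lambda(p)>t\},\qquad Q_t=\{q\in D:\lambda(q)\le t\}.$$
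Let $u$ and $v$ be probability distributions on $P_t$ and $Q_t$, extended by zero to $D$. Write $H(u)=-\sum_pu_p\ln u_p$, so that $0\le H(u)\le\ln m$. For a cut $e$, write $u(q,e)$ for the $u$-mass of $\{p\in P_t:e(p,q)=e\}$.

**Definition 1** For parameters $\eta,\delta>0$ and $x\in\mathcal X$ put
$$\ell_x(u,v)=\sum_q v_q\sum_{e:\ x\text{ below }e}\max\{u(q,e)-\delta,\,0\},$$
$$G_x(u,v)=\eta\left(\tfrac14-\ell_x(u,v)\right)+H(u)-H(v),$$
$$F_t(x)=\max_{u\text{ on }P_t}\ \min_{v\text{ on }Q_t}G_x(u,v).$$

For $\delta=0$, the loss $\ell_x$ would be the probability that $x$ falls on the side of $q$ of the cut $e(p,q)$, where $p$ and $q$ are drawn from $u$ and $v$. In particular $0\le\ell_x\le1$. The allowance $\delta$ lets a tree ignore cuts of small mass without any error. The entropy terms will ensure that each split makes progress.

**Lemma 2** *The value $F_t(x)$ is nondecreasing in $x$ and nonincreasing in $t$. Furthermore,*
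$$F_t(x)\ge\eta/4-\ln m\quad\text{for }x\in P_t,$$
$$F_t(x)\le\eta/4-\eta(1-nd\delta)+\ln m\quad\text{for }x\in Q_t .$$

**Proof:** Raising $x$ removes nonnegative terms from $\ell_x$. Raising $t$ takes strategies from the maximizer and gives strategies to the minimizer, while the formula for $G_x$ does not involve $t$.

If $x\in P_t$, concentrate $u$ on $x$. As $x$ is above every $e(x,q)$, we get $\ell_x=0$ for all $v$. If $x\in Q_t$, concentrate $v$ on $x$. Now $x$ is below every $e(p,x)$, and by Lemma 1 there are at most $nd$ such cuts. So $\ell_x\ge1-nd\delta$ for all $u$. □

Except in Section 3.3, we take
$$\eta=24d,\qquad\delta=\frac1{2nd}.$$
Since $\ln m<d-1$, Lemma 2 gives
$$F_t>5d+1\ \text{ on }P_t,\qquad F_t<-5d-1\ \text{ on }Q_t. \tag{1}$$

Ordinary binary search over $t$ would cost a factor $\log k$ in depth. To avoid this we use a search that may stop early. Arrange the classes $1,\dots,k$ as the vertices of a binary search tree of depth at most $\log k$. Give vertex $j$ the *level*
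$$y(j)=4d+2\,\mathrm{depth}(j)\in[4d,5d].$$

**Definition 2** To find $\lambda^*(x)$, start at the root of the search tree. At vertex $j$:

- move to the right child, if it exists and $F_j(x)\ge y(j)$;
- move to the left child, if it exists and $F_{j-1}(x)<-y(j)$;
- otherwise stop, and put $\lambda^*(x)=j$.

The two moves exclude each other, because $F_{j-1}\ge F_j$.

**Lemma 3** *The rule $\lambda^*$ is a monotone extension of $\lambda$.*

**Proof:** Order the decisions at a vertex as left $<$ stop $<$ right. By Lemma 2 the decision is nondecreasing in $x$. So if $x\le x'$, either the two searches coincide, or the first vertex where they differ shows that $\lambda^*(x)<\lambda^*(x')$. By (1), the search for an example moves towards its class and stops there. □

## 3 Induction of Small Monotone Decision Trees

### 3.1 Optimistic and Pessimistic Values

We first bound the values of $F_t$ on a box $T=[a,b]$. This subsection is valid for all $\eta,\delta>0$.

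For an example $w$, let $N_i(w,T)$ be the number of cuts in attribute $i$ that belong to $w$ and cross $T$. Put
$$A_i=\{w\in D:N_i(w,T)>0\},\qquad h_T(w)=3\sum_{i=1}^n\lceil\log(1+N_i(w,T))\rceil .$$
Each attribute contributes at most $s=3\lceil\log(1+d)\rceil$ to $h_T(w)$. We offer $h_T$ as a bonus to one player at a time.

**Definition 3** With $u$ on $P_t$ and $v$ on $Q_t$, put
$$V_t^+(T)=\max_u\min_v\,\bigl[G_b(u,v)+\langle u,h_T\rangle\bigr],$$
$$V_t^-(T)=\max_u\min_v\,\bigl[G_a(u,v)-\langle v,h_T\rangle\bigr].$$
The *gap* of $t$ on $T$ is $g_t(T)=V_t^+(T)-V_t^-(T)$.

We omit $T$ when it is understood. Clearly
$$V_t^-\le F_t(a)\le F_t(b)\le V_t^+ .$$
Both payoffs are continuous, concave in $u$ and convex in $v$, on a product of simplices. By the minimax theorem [14] they have saddle points. Let $u^t$ be the maximizer's strategy in a saddle point for $V_t^+$, and let $v^t$ be the minimizer's strategy in a saddle point for $V_t^-$.

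The first lemma says that a small gap determines $F_t$ exactly.

**Lemma 4** *If $g_t\le\delta$, then $F_t(a)=F_t(b)$.*

**Proof:** Let $u$ attain the maximum in $F_t(b)$. Then $F_t(b)+\langle u,h_T\rangle\le V_t^+$, so $\langle u,h_T\rangle\le g_t\le\delta$. If $e$ crosses $T$, every $p$ with $e(p,q)=e$ has $h_T(p)\ge1$. Hence $u(q,e)\le\delta$ for all $q\in Q_t$.

The sums $\ell_a$ and $\ell_b$ differ only in the terms of crossing cuts, and these terms vanish for this $u$. Therefore $F_t(a)\ge\min_vG_a(u,v)=\min_vG_b(u,v)=F_t(b)$. □

The next lemma says that a large gap forces the players to use crossing cuts. The products in it are the source of the square root.

**Lemma 5** *If $t\ge t'$, then*
$$V_t^+-V_{t'}^-\le\eta\min\Bigl\{1,\sum_iu^t(A_i)\,v^{t'}(A_i)\Bigr\}+s\sum_i\bigl(u^t(A_i)+v^{t'}(A_i)\bigr).$$

**Proof:** Write $u=u^t$ and $v=v^{t'}$. Since $Q_{t'}\subset Q_t$ and $P_t\subset P_{t'}$, both strategies are admissible in both games. By the saddle point property,
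$$V_t^+\le G_b(u,v)+\langle u,h_T\rangle,\qquad V_{t'}^-\ge G_a(u,v)-\langle v,h_T\rangle .$$
The two bonuses together are at most the last term of the assertion. Next,
$$G_b(u,v)-G_a(u,v)\le\eta\sum_qv_q\sum_{e\text{ crosses }T}u(q,e).$$
The double sum is the probability that $e(p,q)$ crosses $T$, for $p$ and $q$ drawn independently from $u$ and $v$. When this happens, $p$ and $q$ lie in a common $A_i$. □

For a box $T'\subset T$ we have $h_{T'}\le h_T$. Let $S(T')$ be the set of examples whose bonus strictly decreases. For these it decreases by at least 3.

**Lemma 6** *If $T'\subset T$ and $S=S(T')$, then*
$$e^{g_t(T')}\le e^{g_t(T)}\bigl(1-0.95\,u^t(S)\bigr)\bigl(1-0.95\,v^t(S)\bigr).$$

**Proof:** In the game for $V_t^+(T)$, fix the minimizer's strategy at the saddle point. The payoff becomes $H(u)+\varphi(u)$, with $\varphi$ concave and piecewise linear. Its maximum $V_t^+(T)$ is attained at $u^t$. Since $-z\ln z$ has infinite slope at zero, $u^t$ is positive throughout $P_t$.

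The derivative of the payoff at $u^t$ in the direction of any $u$ is nonpositive. Together with the concavity of $\varphi$, this gives
$$\varphi(u)-\varphi(u^t)\le\sum_{p\in P_t}(u_p-u_p^t)\ln u_p^t .$$
Adding $H(u)-H(u^t)$ to both sides, we obtain
$$H(u)+\varphi(u)\le V_t^+(T)+\sum_pu_p\ln(u_p^t/u_p).$$

Passing to $T'$ does not raise the top corner, and it lowers the bonus by at least 3 on $S$. So, by Jensen's inequality,
$$V_t^+(T')-V_t^+(T)\le\max_u\sum_pu_p\ln\frac{u_p^t\,e^{-3\cdot1_S(p)}}{u_p}\le\ln\bigl(1-(1-e^{-3})\,u^t(S)\bigr).$$
In the game for $V_t^-$, the negative of the payoff is $H(v)$ plus an affine function of $v$. The same argument therefore gives
$$V_t^-(T)-V_t^-(T')\le\ln\bigl(1-(1-e^{-3})\,v^t(S)\bigr).$$
Add the two inequalities and use $1-e^{-3}>0.95$. □

**Lemma 7** *Let $\mu$ be a nonnegative measure on $D$ with $\mu(A_i)>0$. Then some cut $(i,c)$ crossing $T$ satisfies $\mu(S(T'))\ge\mu(A_i)/2$ for both $T'=T_L$ and $T'=T_R$.*

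**Proof:** For $w\in A_i$, list the $N=N_i(w,T)$ crossing cuts in attribute $i$ that belong to $w$ in increasing order. Let $c(w)$ be the threshold of the one in position $\lceil N/2\rceil$. Among the numbers $c(w)$ choose a weighted median $c$, so that $\{c(w)\ge c\}$ and $\{c(w)\le c\}$ both have measure at least $\mu(A_i)/2$.

If $c(w)\ge c$, at most $\lfloor N/2\rfloor$ of the listed cuts cross $T_L$. If $c(w)\le c$, the same holds for $T_R$. Since $\lceil\log(1+N)\rceil$ is the number of binary digits of $N$, the bonus of $w$ decreases in the corresponding part. □

### 3.2 The Algorithm for k Classes

Definition 2 asks *questions* $(t,y)$ of the form "is $F_t(x)\ge y$?". A vertex $j$ with a right child has the *right question* $(j,y(j))$. A vertex $j$ with a left child has the *left question* $(j-1,-y(j))$. There are $k-1$ questions in all.

**Definition 4** Let $T=[a,b]$. A vertex of the search tree is *accessible* if, on the path leading to it, each right move from a vertex $j$ satisfies $F_j(b)\ge y(j)$, and each left move from a vertex $j$ satisfies $F_{j-1}(a)<-y(j)$. A question $(t,y)$ is *open* if its vertex is accessible and $F_t(a)<y\le F_t(b)$. The *impurity* of $T$ is
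$$W(T)=\ln Z(T),\qquad\text{where } Z(T)=1+\sum_{(t,y)\text{ open}}\bigl(e^{g_t(T)}-1\bigr).$$

By Lemma 2, a question that is open for a sub-box of $T$ is open for $T$. Also, every vertex visited by the search for $a$ is accessible. So if $\lambda^*(a)\ne\lambda^*(b)$, some question is open.

We use the induction scheme of [12, Section 4], starting at $T=\mathcal X$, with a new update rule and a new splitting rule. At a node $T=[a,b]$ the rules are:

- *Update rule:* label the corners $a$ and $b$ with $\lambda^*(a)$ and $\lambda^*(b)$.
- *Stopping rule:* make $T$ a leaf if these labels are equal.
- *Labeling rule:* give the leaf this common label.
- *Splitting rule:* choose a cut crossing $T$ that minimizes $\max\{W(T_L),W(T_R)\}$.

The analysis needs two more lemmas. In both, $T$ has at least one open question, and $\gamma$ is the largest gap $g_t$ among the open questions $(t,y)$. By Lemma 4, $\gamma>\delta$.

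**Lemma 8** *The following statements hold.*

(i) *At most $2e^{\gamma/2}$ questions are open.*

(ii) *If $(t,y)$ and $(t',y')$ are open questions of the same kind (right or left) and $t\ge t'$, then $y\ge y'-\gamma/8$.*

(iii) $\gamma\le W(T)\le2\gamma$.

**Proof:** Parts (i) and (ii). If $\gamma\ge8d$, both are immediate: $k\le2^{d/2}$, and the values $y$ in questions of one kind differ by at most $d$. So let $\gamma<8d$. Consider open questions $(t',y')$ and $(t,y)$ of the same kind, at vertices $j'<j$. Let $j_0$ be their lowest common ancestor, so that $j'\le j_0\le j$.

Suppose they are right questions. If $j_0\ne j'$, the path to $j'$ moves left at $j_0$. Then $F_j(a)\le F_{j_0-1}(a)<-4d$, while $F_j(b)\ge4d$. This contradicts $\gamma<8d$. So $j'$ is a proper ancestor of $j$, and $y\ge y'+2$.

Suppose they are left questions. If $j_0\ne j$, the path to $j$ moves right at $j_0$. Then $F_{j'-1}(b)\ge F_{j_0}(b)\ge4d$, while $F_{j'-1}(a)<-4d$, again a contradiction. So $j$ is a proper ancestor of $j'$, and $y=-y(j)\ge-y(j')+2=y'+2$.

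This proves (ii). In both cases we also have
$$y\le F_t(b)\le F_{t'}(b)\le F_{t'}(a)+\gamma<y'+\gamma .$$
Hence at most $1+\gamma/2\le e^{\gamma/2}$ questions of each kind are open, which proves (i).

Part (iii). By (i), and since $2e^{\gamma/2}\le e^\gamma+1$,
$$e^\gamma\le Z(T)\le1+2e^{\gamma/2}(e^\gamma-1)\le e^{2\gamma}.\qquad\square$$

**Lemma 9** *There are a number $\theta\in(0,1]$ and a cut crossing $T$ such that*
$$W(T)\le32\eta\min\{1,n\theta^2\}+64ns\theta, \tag{2}$$
$$\max\{W(T_L),W(T_R)\}\le W(T)-\theta/32. \tag{3}$$

**Proof:** Give each open question $(t,y)$ the weight $e^{g_t}$. The total weight is at least $Z(T)$. By Lemma 8(i), the questions with $g_t<\gamma/2$ weigh at most $2e^\gamma$ together. The others weigh at least $e^\gamma$, and hence at least a third of the total.

For an open question, the numbers $V_t^+-y$ and $y-V_t^-$ are nonnegative and have sum $g_t$. Divide the open questions with $g_t\ge\gamma/2$ into four groups, according to their kind and according to which of these two numbers is larger, breaking ties arbitrarily. Some group $\mathcal G$ has weight $M\ge Z(T)/12$. For $(t,y),(t',y')\in\mathcal G$ with $t\ge t'$, Lemma 8(ii) gives
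$$V_t^+-V_{t'}^-=(V_t^+-y)+(y-y')+(y'-V_{t'}^-)\ge\frac\gamma4-\frac\gamma8=\frac\gamma8. \tag{4}$$

Let $\bar u$ and $\bar v$ be the weighted averages of the $u^t$ and of the $v^t$ over $\mathcal G$, and put
$$\theta=\max_i\max\{\bar u(A_i),\bar v(A_i)\}.$$
Draw two questions independently from $\mathcal G$, with probabilities proportional to their weights. Then $t\ge t'$ with probability at least $1/2$. The right side in Lemma 5 is always nonnegative, and by (4) it is at least $\gamma/8$ when $t\ge t'$. Taking expectations, and using independence and the concavity of $\min\{1,\cdot\}$, we get
$$\gamma/16\le\eta\min\{1,n\theta^2\}+2ns\theta .$$
So $\theta>0$, and (2) follows from Lemma 8(iii).

Now choose $\mu\in\{\bar u,\bar v\}$ and $i$ with $\mu(A_i)=\theta$, and take the cut of Lemma 7. Let $T'$ be either part. No new question becomes open, the terms of questions that cease to be open are nonnegative, and by Lemma 6 no gap increases. Applying Lemma 6 to the members of $\mathcal G$ gives
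$$Z(T)-Z(T')\ge\sum_{(t,y)\in\mathcal G}\bigl(e^{g_t(T)}-e^{g_t(T')}\bigr)\ge0.95\,M\mu(S(T'))\ge Z(T)\,\theta/32 .$$
Taking logarithms yields (3). □

We can now prove the main theorem.

**Theorem 1** *Let $\mathcal D$ be a monotone dataset with $m$ examples, $n$ linearly ordered attributes and any number of classes. The above rules generate a monotone tree for $\mathcal D$ of depth at most*
$$C\bigl(\sqrt n\,\log m+n\log^2(2n)\bigr),$$
*where $C$ is an absolute constant. In particular, the tree has at most $2^{Cn\log^2(2n)}\,m^{C\sqrt n}$ leaves.*

**Proof:** Since $\lambda^*$ is monotone, it is constant on every box where the stopping rule applies. So the tree computes $\lambda^*$, and by Lemma 3 it is a monotone tree for $\mathcal D$.

Follow a path from the root. Every internal node has an open question, so it satisfies $W>\delta$ and Lemma 9 applies. The cut chosen by the splitting rule satisfies (3) as well. Thus $W$ decreases along the path. By (2), each internal node is of at least one of two types.

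a) $W\le64\eta\min\{1,n\theta^2\}$. Then $\sqrt W\le8\sqrt\eta$, and by (3) the split lowers $\sqrt W$ by at least
$$\frac{\theta}{64\sqrt W}\ge\frac1{512\sqrt{\eta n}}.$$
So the path contains at most $4096\,\eta\sqrt n=O(\sqrt n\,d)$ such nodes.

b) $W\le128ns\theta$. Then $W\le128ns$, and the split multiplies $W$ by at most $1-1/(4096ns)$. So the number of such nodes is at most
$$1+4096\,ns\ln(128ns/\delta)=O\bigl(n\log(2d)\log(2nd)\bigr).$$

If $d\le n$, the last bound is $O(n\log^2(2n))$. If $d>n$, it is $O(n\log^2(2d))=O(n\sqrt d)=O(\sqrt n\,d)$. Since $d=O(\log m)$, the theorem follows. □

**Remark 3.1** The rules involve real numbers, but a randomized version takes time polynomial in $n$ and $m$ per node. Add to all payoffs $G_x$ one uniformly random multiple of $m^{-n-4}$ from $[0,1)$. The margin in (1) preserves Lemma 3, and the rest of the proof is unaffected.

There are at most $m^{n+1}$ pairs of a point and a question. So, with probability at least $1-2m^{-3}$, all of them satisfy $|F_t(x)-y|\ge m^{-n-4}$, and $O(n\log m)$ bits decide every comparison. For splitting, it suffices to obtain half the decrease in (3), which by (2) and $W>\delta$ is at least inverse polynomial.

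Finally, the minima over $v$ in Definitions 1 and 3 are explicit, since $\min_v[-\langle v,f\rangle-H(v)]=-\ln\sum_qe^{f_q}$. What remains is to maximize an explicit, Hölder continuous, concave function on a simplex. The ellipsoid method [4] does this in time polynomial in $n$, $m$ and the number of bits required.

### 3.3 The Two-Class Case

The constant in Theorem 1 is large. For two classes the same lemmas give a small one.

**Theorem 2** *For every $n$ there is an $m_0$ such that each monotone two-class dataset with $n$ attributes and $m\ge m_0$ examples has a monotone tree of depth at most $3\sqrt n\log m$, and hence with at most $m^{3\sqrt n}$ leaves.*

**Proof:** Take $\eta=2.02\ln m$ and $\delta=1/(200nd)$. Assign class 2 to $x$ exactly when $F_1(x)\ge\eta/4-\ln m$. Since $0.995\,\eta>2\ln m$, Lemma 2 shows that this is a monotone extension. Use it in place of $\lambda^*$, and use $g=g_1$ in place of $W$.

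At an internal node, $g>\delta$ by Lemma 4. Put $\sigma=\frac12\max_i\bigl(u^1(A_i)+v^1(A_i)\bigr)$. Lemma 5 gives
$$g\le\eta+2ns\qquad\text{and}\qquad g\le\eta n\sigma^2+2ns\sigma .$$
By Lemma 7 with $\mu=u^1+v^1$, and Lemma 6, the split lowers $g$ by at least $0.95\sigma$ in both parts.

Fix $n$ and let $m\to\infty$, so that $s=O(\log\log m)$. At a node with $\eta n\sigma^2\ge0.99g$, the split lowers $\sqrt g$ by at least $0.472/\sqrt{\eta n}$. The number of such nodes on a path is at most
$$\sqrt{\eta n(\eta+2ns)}\,/\,0.472\le(2.97+o(1))\sqrt n\log m .$$
At any other internal node $\sigma\ge g/(200ns)$. The number of those is $O\bigl(ns\log((\eta+2ns)/\delta)\bigr)=o(\log m)$. □

## 4 Lower Bounds

### 4.1 Optimality of the Exponent

We substitute comparisons of two attributes into an OR of ANDs. AND–OR formulas were used by Jukna *et al.* [5] to separate tree size from the sizes of normal forms. The adversary in the proof is the classical one.

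**Theorem 3** *Let $n\ge2$, $r=\lfloor\sqrt{n/2}\rfloor$ and $m\ge(4r)^r$. There is a monotone two-class dataset with $n$ attributes and at most $m$ examples for which every monotone tree has at least $m^r/(16r)^{r^2}$ leaves.*

**Proof:** Let $K=\lfloor m^{1/r}/(4r)\rfloor$. Use attributes $x_{ij},z_{ij}\in\{0,\dots,K\}$ for $1\le i,j\le r$, and keep any remaining attributes constant. Let the rule $f$ assign class 2 exactly when some row $i$ has $x_{ij}+z_{ij}\ge K$ for all $j$.

A minimal point of class 2 has all sums equal to $K$ in one row, and zeros elsewhere. A maximal point of class 1 has one sum equal to $K-1$ in each row, and all other entries equal to $K$. Take these points as the dataset. Their number is
$$r(K+1)^r+(rK)^r\le(4rK)^r\le m,$$
and $f$ is their only monotone extension.

Consider a tree for $f$, and fix $c\in\{1,\dots,K\}^{r\times r}$. Restrict to the points with $z_{ij}=K-c_{ij}$ and $x_{ij}\in\{c_{ij}-1,c_{ij}\}$. Here $f$ is an OR of $r$ ANDs of $r$ bits, and only the test $x_{ij}\le c_{ij}-1$ reads bit $(i,j)$.

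Answer each newly read bit with 1, unless it is the last unread bit of its row; in that case answer 0. The class stays undetermined until all $r^2$ bits are read. So this path ends in a leaf $[a,b]$ with $c_{ij}\in\{a_{ij},b_{ij}+1\}$ for all $i,j$, where $[a_{ij},b_{ij}]$ is the range of $x_{ij}$ in the leaf.

Each leaf therefore arises from at most $2^{r^2}$ arrays $c$, and there are at least $(K/2)^{r^2}$ leaves. Finally, $K\ge m^{1/r}/(8r)$. □

**Corollary 1** *Let $n\ge2$ and $\log m\ge2\sqrt n\log^2(2n)$. In the worst case over monotone datasets with $n$ attributes and at most $m$ examples, the least depth of a monotone tree is $\Theta(\sqrt n\log m)$, and the least number of leaves is $m^{\Theta(\sqrt n)}$. The implied constants are absolute.*

**Proof:** The upper bounds follow from Theorem 1. We have $\sqrt n/3\le r\le\sqrt n$ and $\log(16r)\le\log^2(2n)$. So Theorem 3 applies and gives at least $m^{r/2}$ leaves, and hence depth at least $\frac r2\log m$. □

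**Remark 4.1** The minimal extension cannot replace $\lambda^*$. In $\{0,\dots,K\}^n$, give class 1 to the origin. For each of $\lfloor n/2\rfloor$ disjoint pairs of attributes, give class 2 to the $K+1$ points with sum $K$ on that pair and zeros elsewhere. The minimal extension has $K^{\lfloor n/2\rfloor}$ maximal points of class 1. No two of them share a leaf, since that leaf would contain their coordinatewise maximum. For fixed $n$ this forces $\Omega(m^{\lfloor n/2\rfloor})$ leaves. Reversing all orders gives the same bound for the maximal extension.

### 4.2 Comparison with Quasi-monotone Trees

A tree is *quasi-monotone* for $\mathcal D$ if, for every example $w$, it assigns at least $\lambda(w)$ to all $x\ge w$ and at most $\lambda(w)$ to all $x\le w$. We show that depth bounds for such trees do not carry over to monotone trees. The argument adapts the spanner method of [2].

**Theorem 4** *For every $r\ge1$, some monotone dataset has a quasi-monotone tree of depth $r+1$, while all its monotone trees have depth at least $2^{r/8}/18$.*

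**Proof:** Use Boolean attributes forming an address $w\in\{0,1\}^r$, together with one data bit for each address. Write a point as $(w,E)$, where $E$ is the set of data bits equal to 1. Let ${\uparrow}x$ and ${\downarrow}x$ be the sets of addresses $\ge x$ and $\le x$. The examples are $(x,{\uparrow}x)$ in class 2 and $(y,({\downarrow}y)^c)$ in class 1, for all addresses $x,y$. The tree that reads the address and then follows the addressed bit is quasi-monotone. In particular, the dataset is monotone.

Take a monotone tree of depth $\Delta$. Let $I_x$ be the set of bits in ${\uparrow}x$ that it reads on $(x,{\uparrow}x)$. Let $J_y$ be the set of bits in ${\downarrow}y$ that it reads on $(y,({\downarrow}y)^c)$. The tree assigns class 2 to $(x,I_x)$ and class 1 to $(y,J_y^c)$. So if $x\le y$, monotonicity forces some $w\in I_x\cap J_y$, and $x\le w\le y$.

Choose the pairs $(x_i,y_i)$ independently and uniformly from $\{00,01,11\}$. The Hamming distance between $x$ and $y$ has mean $r/3$ and is at most $r$. Hence it is at least $r/4$ with probability at least $1/9$. In that case $w$ has distance at least $r/8$ from $x$ or from $y$.

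Given $x$, a fixed $w\ge x$ at distance at least $r/8$ satisfies $w\le y$ with probability at most $2^{-r/8}$. The symmetric statement holds given $y$. Since $|I_x|,|J_y|\le\Delta$, we obtain $1/9\le2\Delta\,2^{-r/8}$. □

### 4.3 Datasets with Many Attributes

When $n$ is unrestricted, the worst case for two classes can be found exactly. The upper bound uses the elimination scheme of Platt *et al.* [9], which turns out to be monotone here.

**Theorem 5** *Every monotone dataset has a monotone tree of depth at most $m-1$. If there are two classes, with $p$ examples in the higher and $q$ in the lower, then $\binom{p+q}p$ leaves suffice. For some dataset with $pq$ Boolean attributes this many are necessary.*

**Proof:** List the examples by increasing class. While the first remaining example $w$ and the last remaining example $w'$ differ in class, test the cut $e(w',w)$. Discard $w'$ if $x$ is below it, and discard $w$ otherwise. At the end, output the common class. If $x$ is an example, it is never discarded, so it is classified correctly.

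To prove monotonicity, continue after termination by always discarding the first example, until one remains. Let $x\le x'$. After equally many steps their lists are intervals of equal length, and we claim that the one for $x$ is never to the right of the one for $x'$. If the intervals coincide, the next step preserves this because each test is monotone. If they differ, one step changes their offset by at most one. So the tree is monotone.

For two classes the process ends after $p$ outcomes "below" or $q$ outcomes "above". There are $\binom{p+q}p$ such sequences.

For the lower bound use $p\times q$ Boolean matrices. The higher examples have their ones exactly in one row, and the lower examples have their zeros exactly in one column. A monotone tree must output the higher class whenever a row is all ones, and the lower class whenever a column is all zeros.

Consider any tree with this property, and the entry tested at its root. Fixing the row of that entry to zeros turns the left subtree into such a tree for $(p-1)\times q$ matrices. Fixing its column to ones turns the right subtree into such a tree for $p\times(q-1)$ matrices. With the trivial bound of one leaf for $p=0$ or $q=0$, Pascal's recurrence completes the proof. □

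The case $p=q=r$ is the example of the Introduction.

## 5 Conclusion and further remarks

We have strengthened the main theorem of [12] by a guarantee on the depth and size of the monotone tree. For large datasets the worst-case size is $m^{\Theta(\sqrt n)}$, for any number of classes. These are asymptotic worst-case results, and we make no claim that the algorithm beats entropy-based splitting on practical data.

Two questions remain open. The first is the exact constant in the exponent. The second is whether the factor $2^{Cn\log^2(2n)}$ can be removed from the size bound of Theorem 1. This factor matters only when $\log m$ is below the order $\sqrt n\log^2(2n)$.

## References

[1] Ben-David, A., (1995). Monotonicity maintenance in information-theoretic machine learning algorithms. In Machine Learning, vol. 19, 29-43.

[2] Bhattacharyya, A., Grigorescu, E., Jha, M., Jung, K., Raskhodnikova, S., Woodruff, D.P., (2012). Lower bounds for local monotonicity reconstruction from transitive-closure spanners. In SIAM Journal on Discrete Mathematics, vol. 26, 618-646.

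[3] Fredman, M.L., Khachiyan, L., (1996). On the complexity of dualization of monotone disjunctive normal forms. In Journal of Algorithms, vol. 21, 618-628.

[4] Grötschel, M., Lovász, L., Schrijver, A., (1988). Geometric algorithms and combinatorial optimization. Springer, Berlin.

[5] Jukna, S., Razborov, A., Savický, P., Wegener, I., (1999). On P versus NP ∩ co-NP for decision trees and read-once branching programs. In Computational Complexity, vol. 8, 357-370.

[6] Makino, K., Suda, T., Yano, K., Ibaraki, T., (1996). Data analysis by positive decision trees. In Proceedings of CODAS, Kyoto, 282-289.

[7] McKelvey, R.D., Palfrey, T.R., (1995). Quantal response equilibria for normal form games. In Games and Economic Behavior, vol. 10, 6-38.

[8] Overmars, M.H., Yap, C.-K., (1991). New upper bounds in Klee's measure problem. In SIAM Journal on Computing, vol. 20, 1034-1045.

[9] Platt, J.C., Cristianini, N., Shawe-Taylor, J., (2000). Large margin DAGs for multiclass classification. In Advances in Neural Information Processing Systems, vol. 12, 547-553.

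[10] Potharst, R., Bioch, J.C., (2000). Decision trees for ordinal classification. In Intelligent Data Analysis, vol. 4, 97-111.

[11] Potharst, R., Bioch, J.C., van Dordregt, R., (1998). Quasi-monotone decision trees for ordinal classification. Technical report, Erasmus University Rotterdam.

[12] Potharst, R., Bioch, J.C., Petter, T., (1997). Monotone decision trees. Technical report EUR-FEW-CS-97-07, Erasmus University Rotterdam.

[13] Potharst, R., Feelders, A.J., (2002). Classification trees for problems with monotonicity constraints. ERIM report ERS-2002-45-LIS, Erasmus University Rotterdam.

[14] Sion, M., (1958). On general minimax theorems. In Pacific Journal of Mathematics, vol. 8, 171-176.
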